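# A Short Proof of Constant Regret for Representation Learning in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Tirinzoni, Papini, Touati, Lazaric and Pirotta (2022) proved that their algorithm BanditSRL, run on top of any no-regret linear bandit algorithm, has horizon-independent regret when one of its candidate representations is realizable and has the HLS spectral property. We give a short proof of their theorem for the same algorithm, thresholds and confidence level. One elementary averaging lemma, applied twice, replaces Freedman's inequality, the covering argument and matrix concentration. Representations without the HLS property are dismissed by a null vector, with no concentration at all. The proof also improves the bound on the time after which no regret is incurred.

## 1 Introduction

The reward of a contextual bandit can be linear in several different feature maps, and these need not be equally useful. If the features of the optimal actions span the whole space (the HLS property), playing optimally is itself enough to learn the reward, and the regret can stay bounded [2, 3]. Tirinzoni et al. [1] showed that a learner can achieve this without knowing which candidate map is the good one, even when some candidates are misspecified.

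Their proof establishes that misspecified candidates are eliminated, that the HLS candidate is then selected, and that a likelihood ratio test finally stops exploration. Each stage has its own machinery. The first uses Freedman's inequality, a variance bound and a sequence of nets. The second uses two-sided matrix concentration for every candidate. The third uses a variational formula for the test statistic.

In this paper, we keep the three stages and remove that machinery. Our contributions are as follows.

1. We derive both the elimination guarantee and the growth of the HLS design matrix from one lemma on random Lipschitz functions. Its proof is a volume comparison followed by Markov's inequality.
2. We observe that the selection score of a non-HLS representation never exceeds the number of suboptimal actions played. Only one design matrix then needs a probabilistic bound, and only from below.
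3. We recover Theorem 4.1 of [1] with a smaller bound on the time to optimal play. The term quadratic in the inverse HLS eigenvalue disappears, and the misspecification term loses a factor of the inverse gap.

We import only Hoeffding's lemma and the standard ridge confidence ellipsoid, whose radius is the threshold of the test and which [1] also uses. Both are stated in App. D.

## 2 Preliminaries

In round $t$, a context $x_t\sim\rho$ is drawn independently of $\mathcal F_{t-1}$, the $\sigma$-field of the past and of the learner's random seed. The learner picks $a_t$ from a finite set $\mathcal A$ with $|\mathcal A|\ge2$ and observes $y_t=\mu(x_t,a_t)+\eta_t$. Given $\mathcal F_{t-1}$ and $x_t$, the noise $\eta_t$ is centered and $\sigma$-sub-Gaussian. Each context $x$ has a unique optimal action $a^\star_x$. With $\Delta(x,a)=\mu(x,a^\star_x)-\mu(x,a)$, the regret is $R_T=\sum_{t\le T}\Delta(x_t,a_t)$.

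The learner holds a finite set $\Phi$ of maps $\phi:\mathcal X\times\mathcal A\to\mathbb R^{d_\phi}$, with known constants $L_\phi,B_\phi>0$. Let $\mathcal B_\phi=\{\theta:\|\theta\|\le B_\phi\}$. The assumptions are those used in [1], except that we do not need non-redundancy of the features.

**Assumption 1 (Realizability).** For each $\phi$ in a nonempty set $\Phi^\star\subseteq\Phi$, there is $\theta^\star_\phi\in\mathcal B_\phi$ with $\mu=\phi^\top\theta^\star_\phi$.

**Assumption 2 (Regularity).** We have $|y_t|\le1$, $\|\phi(x,a)\|\le L_\phi$ and $|\phi(x,a)^\top\theta|\le1$ for all $\phi\in\Phi$ and $\theta\in\mathcal B_\phi$. There is $\Delta>0$ with $\Delta(x,a)\ge\Delta$ for $\rho$-almost every $x$ and all $a\ne a^\star_x$. In particular, $\Delta\le2$.

**Assumption 3 (Misspecification).** For each $\phi\notin\Phi^\star$ there is $\epsilon_\phi>0$ such that, for all $\theta\in\mathcal B_\phi$ and $\pi:\mathcal X\to\mathcal A$,
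$$\mathbb E_{x\sim\rho}\big[(\phi(x,\pi(x))^\top\theta-\mu(x,\pi(x)))^2\big]\ge\epsilon_\phi .$$
We set $\epsilon_\phi=0$ for $\phi\in\Phi^\star$, so that this inequality holds for every $\phi$.

**Definition 2.1 (HLS representation).** A map $\phi$ is HLS if
$$\lambda^\star(\phi):=\lambda_{\min}\big(\mathbb E_{x\sim\rho}[\phi(x,a^\star_x)\phi(x,a^\star_x)^\top]\big)>0 .$$

**Related work.** The only earlier proof of the theorem that we know of is the one in [1], and we follow its three-stage plan. The idea of turning a regret bound into growth of the design matrix comes from Hao et al. [2] and Papini et al. [3]. Directions missed by the optimal features also underlie their result that HLS is necessary for constant regret. Elimination by squared error goes back to Agarwal et al. [4].

Our tools have their own history. The volume argument of Lemma B.1 is due to Blum and Kalai [5]. It was used for exp-concave losses by Hazan et al. [6] and, in nearly our form, for confidence sequences by Lee et al. [7]. Exponential moments of the excess squared loss are a standard device (e.g., [8]). Oliveira [9] bounded smallest eigenvalues by smoothing scalar exponential moments, and Lemma B.3 is an elementary version of that idea for bounded vectors. What we add is the reduction of the theorem to these tools.

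## 3 The BanditSRL Algorithm

We recall the algorithm of [1] with doubling phases ($\gamma=2$) and the eigenvalue loss. Its inputs are $\Phi$, a base algorithm $\mathfrak A$, a confidence level $\delta$ and a regularizer $\lambda>0$. Define
$$V_t(\phi)=\lambda I+\sum_{k\le t}\phi(x_k,a_k)\phi(x_k,a_k)^\top,\qquad \theta_{\phi,t}=V_t(\phi)^{-1}\sum_{k\le t}\phi(x_k,a_k)y_k,$$
$$E_t(\phi,\theta)=\frac1t\sum_{k\le t}\big(\phi(x_k,a_k)^\top\theta-y_k\big)^2,\qquad \widehat E_t(\phi)=\min_{\theta\in\mathcal B_\phi}E_t(\phi,\theta).$$

The *update times* are $2,4,8,\dots$. Phase $0$ consists of rounds $1$ and $2$ and uses an arbitrary representation. Phase $j\ge1$ consists of the rounds in $(2^j,2^{j+1}]$. If $|\Phi|=1$, nothing is updated and phase $0$ lasts forever. Phase $j$ starts a fresh copy of $\mathfrak A$ at confidence $\delta_j/|\Phi|$, where $\delta_j=\delta/(2(j+1)^2)$.

**Mechanism 1 (selection).** At an update time $t$, the next representation is a maximizer of the *score*
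$$Q_t(\phi)=\lambda_{\min}(V_t(\phi)-\lambda I)/L_\phi^2$$
over the set
$$\Phi_t=\big\{\phi\in\Phi:\ \widehat E_t(\phi)\le\widehat E_t(\psi)+\alpha_t(\psi)\ \text{ for all }\psi\in\Phi\big\},$$
where
$$\alpha_t(\phi)=\frac{40}{t}\log\frac{8|\Phi|^2N_t(\phi)^{d_\phi}t^3}{\delta}+\frac2t,\qquad N_t(\phi)=1\vee12L_\phi B_\phi t .$$
The truncation at $1$ is implicit in [1], where $(12L_\phi B_\phi t)^{d_\phi}$ bounds the size of a nonempty net.

**Mechanism 2 (test).** Let
$$\beta_t(\phi)=\sigma\sqrt{2\log(|\Phi|/\delta)+d_\phi\log\big(1+tL_\phi^2/(\lambda d_\phi)\big)}+\sqrt\lambda B_\phi .$$
In round $t+1$, let $\hat a$ maximize $\phi(x_{t+1},a)^\top\theta_{\phi,t}$. The generalized likelihood ratio test for $\phi$ *passes* if
$$z^\top\theta_{\phi,t}>\beta_t(\phi)\|z\|_{V_t(\phi)^{-1}}\quad\text{for all } z=\phi(x_{t+1},\hat a)-\phi(x_{t+1},a),\ a\ne\hat a .$$
If the test passes for the current representation, $\hat a$ is played. Otherwise $\mathfrak A$ is called: it chooses the action and receives the reward.

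**Assumption 4 (No-regret algorithm).** Suppose $\mathfrak A$ is started with $\phi\in\Phi^\star$ and confidence $p$. Conditionally on the past, with probability at least $1-p$, its first $n$ calls have total regret at most $\overline R_{\mathfrak A}(n,\phi,p)$, for all $n$. This bound is nonnegative and non-decreasing in $n$ and $1/p$. It is sublinear at the confidence levels used: $\overline R_{\mathfrak A}(n,\phi,\delta_{\log_2n}/|\Phi|)=o(n)$.

This spells out "no-regret" as the analysis in [1] uses it. There too the bound is applied to the rounds in which $\mathfrak A$ is called (event $\mathcal E_5$), and sublinearity is used at these confidence levels, with a further factor $\log_2n$.

## 4 Theoretical Guarantees

### 4.1 Constant Regret Bound for HLS Representations

Suppose $\Phi^\star$ contains a unique HLS representation $\phi^\star$. Put
$$\kappa=\frac{\lambda^\star(\phi^\star)}{L_{\phi^\star}^2},\qquad d_\star=d_{\phi^\star},\qquad d=\max_{\phi\in\Phi} d_\phi,\qquad \epsilon=\min_{\phi\notin\Phi^\star}\epsilon_\phi,\qquad \Lambda=\log\frac{|\Phi|}{\delta},$$
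with $\epsilon=\infty$ if $\Phi=\Phi^\star$. Taking a trace shows that $\kappa d_\star\le1$. The probability guarantee below is empty for $\delta\ge1/4$, so we take $\delta<1/4$, which gives $\Lambda>1$. As in [1], the symbol $\lesssim$ hides constants, logarithmic factors, and the dependence on $\sigma$ and $\lambda B_{\phi^\star}^2$.

**Theorem 4.1.** *Under Assumptions 1–4, there are deterministic times $\tau_{\rm elim},\tau_{\rm HLS},\tau_{\rm glrt}$, with maximum $\tau_{\rm opt}$, such that the following hold with probability at least $1-4\delta$.*

1. *$\Phi_t=\Phi^\star$ for all $t\ge\tau_{\rm elim}$.*
2. *The representation $\phi^\star$ is used in every round after $\tau_{\rm HLS}\vee\tau_{\rm elim}$.*
3. *The test for $\phi^\star$ passes in every round after $\tau_{\rm glrt}$.*
4. *For every $T\ge1$,*
$$R_T\le2\tau_{\rm elim}+\max_{\phi\in\Phi^\star}\overline R_{\mathfrak A}\big((\tau_{\rm opt}-\tau_{\rm elim})\wedge T,\ \phi,\ \delta_{\log_2(\tau_{\rm opt}\wedge T)}/|\Phi|\big)\log_2(\tau_{\rm opt}\wedge T).\tag{1}$$

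*Moreover, for a finite constant $\tau_{\rm alg}$ that depends on $\mathfrak A$ but not on $T$,*
$$\tau_{\rm elim}\lesssim1+\frac{d+\Lambda}{\epsilon},\qquad \tau_{\rm opt}\lesssim\tau_{\rm alg}+\frac1\kappa\Big(\frac{d_\star+\Lambda}{\Delta^2}+\frac{d+\Lambda}{\epsilon}\Big).\tag{2}$$

The proof is in App. B. Since $\Delta\le2$ and $a+b\le2ab$ for $a,b\ge1$, the estimate (2) implies the one stated in [1]:
$$\tau_{\rm opt}\lesssim\tau_{\rm alg}+\frac{\Lambda}{\kappa}\Big(\frac1\kappa+\frac{d_\star}{\Delta^2}+\frac{d}{\epsilon\Delta}\Big).$$
App. C checks that nothing is lost in $\tau_{\rm alg}$ or in the explicit constants. The table compares the ingredients of the two proofs.

| Step | Proof in [1] | This proof |
|---|---|---|
| Squared errors | Freedman's inequality, a variance lemma from [4], nets, two perturbation bounds | Hoeffding's lemma and Lemma B.1 |
| Score of $\phi^\star$ | Matrix Azuma inequality, through a lemma from [3] | Lemma B.1 again |
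| Other scores | Matrix Azuma inequality for each candidate | A null vector |
| Test | Variational formula for correctness, a separate argument for triggering | One Cauchy–Schwarz inequality for both |

### 4.2 Additional Results

**No HLS representation.** Lemma B.7 and inequality (6) below do not involve $\phi^\star$. They give (1) with $\tau_{\rm opt}=\infty$ when no HLS representation exists, which is the corresponding corollary of [1].

**No misspecified representation.** When $\Phi=\Phi^\star$ we take $\tau_{\rm elim}=2$. The appendix of [1] takes $0$, but then (1) would assert $R_1\le0$. Our proof also works with $\tau_{\rm elim}=0$ if the last factor in (1) is replaced by the number of phases up to round $n=\tau_{\rm opt}\wedge T$. That number is $1\vee\lceil\log_2n\rceil$, or $1$ if $|\Phi|=1$.

## 5 Conclusion

Beyond the usual confidence ellipsoid and the guarantee of the base algorithm, constant regret for BanditSRL rests on two scalar exponential moment bounds. One averaging lemma makes both uniform in the parameter, and the rest of the analysis is deterministic.

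## References

[1] A. Tirinzoni, M. Papini, A. Touati, A. Lazaric, M. Pirotta. Scalable representation learning in linear contextual bandits with constant regret guarantees. NeurIPS, 2022. arXiv:2210.13083.

[2] B. Hao, T. Lattimore, C. Szepesvári. Adaptive exploration in linear contextual bandit. AISTATS, 2020. arXiv:1910.06996.

[3] M. Papini, A. Tirinzoni, M. Restelli, A. Lazaric, M. Pirotta. Leveraging good representations in linear contextual bandits. ICML, 2021. arXiv:2104.03781.

[4] A. Agarwal, M. Dudík, S. Kale, J. Langford, R. Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.

[5] A. Blum, A. Kalai. Universal portfolios with and without transaction costs. Machine Learning, 1999.

[6] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.

[7] J. Lee, S.-Y. Yun, K.-S. Jun. A unified confidence sequence for generalized linear models, with applications to bandits. NeurIPS, 2024. arXiv:2407.13977.

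[8] I. Osband, B. Van Roy. Model-based reinforcement learning and the eluder dimension. NeurIPS, 2014. arXiv:1406.1853.

[9] R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association, 1963.

[11] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

# Appendix

## A Notation

| Symbol | Meaning |
|---|---|
| $S_t=\sum_{k\le t}\mathbf 1\{a_k\ne a^\star_{x_k}\}$ | Number of suboptimal rounds |
| $E^\star_t=\frac1t\sum_{k\le t}\eta_k^2$ | Mean squared error (MSE) of the true reward function |
| $\ell_t=\log\big(2et^2(4t)^{d_\star}/\delta\big)$ | Confidence term for the score of $\phi^\star$ |
| $w_t=\sqrt{2\kappa t\ell_t}$ | Deviation allowed for that score |

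## B Analysis of BanditSRL

### B.1 An averaging lemma

**Lemma B.1.** *Let $F$ be a random $K$-Lipschitz function on a closed ball $\mathcal B\subset\mathbb R^m$ of radius $B>0$, with $\mathbb Ee^{F(\theta)}\le1$ for each $\theta\in\mathcal B$. Fix $N\ge1\vee2KB$ and $p\in(0,1)$. With probability at least $1-p$,*
$$\max_{\mathcal B}F\le\log(eN^m/p).$$

*Proof.* Let $W$ be the average of $e^F$ over $\mathcal B$. By Fubini's theorem and Markov's inequality, $W\le1/p$ with probability at least $1-p$. Shrink $\mathcal B$ by the factor $N$ towards a maximizer of $F$. The image lies in $\mathcal B$ and fills a fraction $N^{-m}$ of its volume. On the image, $F\ge\max F-2KB/N\ge\max F-1$. Hence $W\ge N^{-m}e^{\max F-1}$. ∎

### B.2 Controlling the MSE

**Lemma B.2.** *With probability at least $1-\delta$, for all $t\ge1$ and $\phi\in\Phi$,*
$$\widehat E_t(\phi)\ge E^\star_t+\epsilon_\phi/4-\alpha_t(\phi).\tag{3}$$

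*Proof.* Fix $t$ and $\phi$. For $\theta\in\mathcal B_\phi$, let $b_k=\phi(x_k,a_k)^\top\theta-\mu(x_k,a_k)\in[-2,2]$ and
$$F(\theta)=\frac{t\epsilon_\phi}{16}-\frac t4\big(E_t(\phi,\theta)-E_t^\star\big)=\sum_{k\le t}\Big(\frac{\epsilon_\phi}{16}+\frac{b_k\eta_k}{2}-\frac{b_k^2}{4}\Big).$$
Given $\mathcal F_{k-1}$ and $x_k$, the noise $\eta_k$ lies in an interval of length $2$. We apply in turn Hoeffding's lemma, the bound $e^{-u}\le1-u/2$ on $[0,1]$, and Assumption 3 for the policy of round $k$:
$$\mathbb E\big[e^{b_k\eta_k/2-b_k^2/4}\mid\mathcal F_{k-1}\big]\le\mathbb E\big[e^{-b_k^2/8}\mid\mathcal F_{k-1}\big]\le1-\tfrac1{16}\mathbb E[b_k^2\mid\mathcal F_{k-1}]\le e^{-\epsilon_\phi/16}.$$
By the tower rule, $\mathbb Ee^{F(\theta)}\le1$. The gradient of $E_t(\phi,\cdot)$ has norm at most $4L_\phi$ on $\mathcal B_\phi$, so $F$ is $tL_\phi$-Lipschitz. Lemma B.1, with $N=N_t(\phi)$ and $p=\delta/(2|\Phi|t^2)$, gives
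$$E^\star_t+\frac{\epsilon_\phi}4-\widehat E_t(\phi)=\frac4t\max F\le\frac4t\log\frac{2e|\Phi|t^2N_t(\phi)^{d_\phi}}{\delta}\le\alpha_t(\phi).$$
The failure probabilities, summed over $t$ and $\phi$, total less than $\delta$. ∎

### B.3 Controlling the scores

**Lemma B.3.** *With probability at least $1-\delta$, for all $t\ge1$,*
$$Q_t(\phi^\star)\ge\kappa t-w_t-S_t.\tag{4}$$

*Proof.* The vectors $z_k=\phi^\star(x_k,a^\star_{x_k})/L_{\phi^\star}$ are i.i.d., with $\|z_k\|\le1$ and $\mathbb Ez_kz_k^\top\succeq\kappa I$. Fix $t$ and let $A=\sum_{k\le t}z_kz_k^\top$. Keeping only the optimal rounds gives
$$(V_t(\phi^\star)-\lambda I)/L_{\phi^\star}^2\succeq A-S_tI .$$
So it suffices to show $\lambda_{\min}(A)\ge(1-u)\kappa t$, where $u=w_t/(\kappa t)$. This is trivial if $u\ge1$.

Otherwise let $c=u-u^2/2\in(0,1)$. For $X\in[0,1]$ we have $e^{-uX}\le1-uX+u^2X^2/2\le1-cX$. Hence $\mathbb Ee^{-u(v^\top z_k)^2}\le e^{-c\kappa\|v\|^2}$ whenever $\|v\|\le1$. By independence,
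$$F(v)=v^\top(c\kappa tI-uA)v$$
satisfies $\mathbb Ee^{F(v)}\le1$ on the unit ball. The matrix in parentheses has its eigenvalues in $[-t,t]$, so $F$ is $2t$-Lipschitz there.

Lemma B.1, with $N=4t$ and $p=\delta/(2t^2)$, gives $\max F\le\ell_t=u^2\kappa t/2$. Evaluating $F$ at a unit eigenvector for $\lambda_{\min}(A)$ yields
$$u\lambda_{\min}(A)\ge c\kappa t-u^2\kappa t/2=u(1-u)\kappa t .$$
A union bound over $t$ finishes the proof. ∎

**Lemma B.4.** *If $\phi$ is not HLS, then almost surely $Q_t(\phi)\le S_t$ for all $t$.*

*Proof.* Since $\lambda^\star(\phi)=0$, some unit vector $v$ satisfies $v^\top\phi(x,a^\star_x)=0$ for $\rho$-almost every $x$. Only suboptimal rounds contribute to $v^\top(V_t(\phi)-\lambda I)v$, and each contributes at most $L_\phi^2$. ∎

### B.4 Good event

Let $\mathcal E$ be the intersection of four events:

- Inequality (3) holds for all $t$ and $\phi$.
- Inequality (4) holds for all $t$.
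- $\|\theta_{\phi,t}-\theta^\star_\phi\|_{V_t(\phi)}\le\beta_t(\phi)$ for all $t\ge0$ and $\phi\in\Phi^\star$.
- $\mathfrak A$ obeys its regret bound in every phase that uses a realizable representation.

Each fails with probability at most $\delta$. For the third this is Lemma D.2, and for the fourth it follows from Assumption 4 and $\sum_j\delta_j\le\delta$. Thus $\mathbb P(\mathcal E)\ge1-4\delta$. From now on we work on $\mathcal E$ and ignore null sets.

### B.5 Generalized likelihood ratio test

**Lemma B.5.** *Let $\phi\in\Phi^\star$. If the test for $\phi$ passes in round $t+1$, then $\hat a$ is optimal. If $Q_t(\phi)\ge16\beta_t(\phi)^2/\Delta^2$, then the test passes in that round.*

*Proof.* Write $x=x_{t+1}$. For actions $a'\ne a$, let $z=\phi(x,a')-\phi(x,a)$ and $r=\beta_t(\phi)\|z\|_{V_t(\phi)^{-1}}$. By Cauchy–Schwarz,
$$\big|z^\top\theta_{\phi,t}-(\mu(x,a')-\mu(x,a))\big|\le r .$$
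If the test passes, the choice $a'=\hat a$ shows that $\mu(x,\hat a)>\mu(x,a)$ for all $a\neq\hat a$.

Under the bound on the score, $r\le2L_\phi\beta_t(\phi)/\sqrt{\lambda+L_\phi^2Q_t(\phi)}<\Delta/2$. The choice $a'=a^\star_x$ then gives $z^\top\theta_{\phi,t}\ge\Delta-r>r$ for all $a\ne a^\star_x$. So $\hat a=a^\star_x$ and the test passes. ∎

### B.6 Eliminating misspecified representations

Since $\alpha_t\to0$, we can choose an update time $\tau_{\rm elim}$ such that
$$\epsilon_\phi>4\alpha_t(\phi)+4\min_{\psi\in\Phi^\star}\alpha_t(\psi)\qquad\text{for all }\phi\notin\Phi^\star,\ t\ge\tau_{\rm elim}.\tag{5}$$

**Lemma B.6.** *$\Phi_t=\Phi^\star$ for all $t\ge\tau_{\rm elim}$.*

*Proof.* Let $\psi\in\Phi^\star$. By realizability and (3), $\widehat E_t(\psi)\le E^\star_t\le\widehat E_t(\phi)+\alpha_t(\phi)$ for every $\phi$, so $\psi\in\Phi_t$. Conversely, if $\phi\in\Phi_t$, then for every $\psi\in\Phi^\star$,
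$$E_t^\star+\epsilon_\phi/4-\alpha_t(\phi)\le\widehat E_t(\phi)\le\widehat E_t(\psi)+\alpha_t(\psi)\le E^\star_t+\alpha_t(\psi).$$
By (5), this forces $\phi\in\Phi^\star$. ∎

### B.7 Regret bound without HLS representations

Let $n_j(t)$ be the number of rounds of phase $j$ in $(\tau_{\rm elim},t]$. Define the deterministic, non-decreasing sequences
$$h_t=\sum_{j:\,n_j(t)>0}\ \max_{\phi\in\Phi^\star}\overline R_{\mathfrak A}\big(n_j(t),\phi,\delta_j/|\Phi|\big),\qquad g_t=\tau_{\rm elim}+h_t/\Delta .$$
Because $\tau_{\rm elim}\ge2$, the sum has at most $\log_2t$ terms, all with $j\le\log_2t$. Therefore
$$h_t\le\max_{\phi\in\Phi^\star}\overline R_{\mathfrak A}\big((t-\tau_{\rm elim})_+,\phi,\delta_{\log_2t}/|\Phi|\big)\log_2t.\tag{6}$$
Also $h_t=o(t)$ by Assumption 4. Indeed, if $|\Phi|>1$ the $j$-th term is $o(2^j)$, and if $|\Phi|=1$ there is a single term, which is $o(t)$.

**Lemma B.7.** *For all $t$, we have $R_t\le2\tau_{\rm elim}+h_t$ and $S_t\le g_t$.*

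*Proof.* This is trivial for $t\le\tau_{\rm elim}$. Otherwise set aside the first $\tau_{\rm elim}$ of the $t$ rounds, or the last $\tau_{\rm elim}$ if $|\Phi|=1$. Each of them costs at most $2$.

What remains is the first $n_j(t)$ rounds of each phase $j$. These rounds use realizable representations by Lemma B.6. By Lemma B.5, only the calls to $\mathfrak A$ among them incur regret. Their total regret is thus at most $h_t$, and at most $h_t/\Delta$ of them are suboptimal. ∎

### B.8 Regret bound with HLS representations

The sequences $w_t$, $g_t$ and $\beta_t(\phi^\star)^2$ are all $o(t)$. So we can choose an update time $\tau_{\rm HLS}$ and a positive integer $\tau_{\rm glrt}$ such that
$$\kappa t-w_t-g_t>g_t\qquad\text{for all update times }t\ge\tau_{\rm HLS},\tag{7}$$
$$\kappa t-w_t-g_t\ge16\beta_t(\phi^\star)^2/\Delta^2\qquad\text{for all }t\ge\tau_{\rm glrt}.\tag{8}$$

*Proof of Theorem 4.1, items 1–4.* Item 1 is Lemma B.6. By (4) and Lemmas B.4 and B.7, for all $t$,
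$$Q_t(\phi^\star)\ge\kappa t-w_t-g_t,\qquad Q_t(\phi)\le g_t\quad\text{for }\phi\in\Phi^\star\setminus\{\phi^\star\}.$$
With (7), this makes $\phi^\star$ the unique maximizer of the score over $\Phi_t=\Phi^\star$ at every update time $t\ge\tau_{\rm HLS}\vee\tau_{\rm elim}$, which is item 2. With (8) and Lemma B.5, it gives item 3.

By items 2 and 3 and Lemma B.5, every action after round $\tau_{\rm opt}$ is optimal. Hence
$$R_T=R_{\tau_{\rm opt}\wedge T}\le2\tau_{\rm elim}+h_{\tau_{\rm opt}\wedge T},$$
and (6) gives (1). ∎

### B.9 Finding explicit bounds

*Proof of (2).* Take the smallest times allowed by (5), (7) and (8). For $a\ge0$ and $b\ge1$, the tangent bound $\log t\le t/(2b)+\log(2b)-1$ shows that
$$t\ge2a+2b\log(2b)\quad\Longrightarrow\quad t>a+b\log t.\tag{9}$$
Rounding up to an update time costs at most a factor of $2$.

The inequality in (5) holds as soon as $t>8\max_\phi t\alpha_t(\phi)/\epsilon$. Here $t\alpha_t(\phi)=O\big(\Lambda+d\log(eN_1(\phi))+d\log t\big)$. So (9) gives $\tau_{\rm elim}\lesssim1+(d+\Lambda)/\epsilon$.

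Let $\tau_{\rm alg}$ be the smallest positive integer such that
$$h_t\le\kappa\Delta t/4\qquad\text{for all }t\ge\tau_{\rm alg}.\tag{10}$$
It is finite because $h_t=o(t)$. For $t\ge\tau_{\rm alg}$ we have $g_t\le\tau_{\rm elim}+\kappa t/4$. By the AM–GM inequality, $w_t\le\kappa t/4+2\ell_t$. So the inequalities in (7) and (8) both hold once $t\ge\tau_{\rm alg}$ and
$$t>\frac8\kappa\Big(\tau_{\rm elim}+\ell_t+\frac{8\beta_t(\phi^\star)^2}{\Delta^2}\Big).$$
Finally,
$$\ell_t\le\Lambda+(d_\star+2)\log(4t),\qquad \beta_t(\phi^\star)^2\le4\sigma^2\Lambda+2\sigma^2d_\star\log\big(t(1+L_{\phi^\star}^2/\lambda)\big)+2\lambda B_{\phi^\star}^2 .$$
Applying (9), with $\Delta\le2$ and $\kappa\le1$, gives the bound on $\tau_{\rm opt}$. This completes the proof of Theorem 4.1. ∎

## C Comparison with the Original Constants

This section is not needed for the proof. We read each time in [1] as one from which its defining inequality continues to hold, since that is how it is used there. The proof of items 1–4 applies to any times satisfying (5), (7) and (8). We check that the explicit times of [1] satisfy them, with $\tau_{\rm elim}=2$ in place of $0$ when $\Phi=\Phi^\star$.

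**Elimination.** The right side of (5), multiplied by $t$, equals
$$160d_\phi\log N_t(\phi)+\min_{\psi\in\Phi^\star}160d_\psi\log N_t(\psi)+320\log(8|\Phi|^2t^3/\delta)+16 .$$
The threshold in [1] replaces the last two terms by $328\log(8|\Phi|^2t^3/\delta)$, which is larger.

**Selection and test.** Let $H_t=\max_{\phi\in\Phi^\star}\overline R_{\mathfrak A}(t,\phi,\delta_{\log_2t}/|\Phi|)\log_2t$, so that $h_t\le H_t$. The bound on suboptimal pulls in [1] is $g'_t=(2\tau_{\rm elim}+H_t)/\Delta$. With $w'_t=8\sqrt{t\log(4t/\delta)}$, the conditions defining the two times in [1] imply, respectively,
$$\kappa t>2(w'_t+g'_t),\qquad \kappa t\ge w'_t+g'_t+16\beta_t(\phi^\star)^2/\Delta^2 .$$
We have $g_t\le g'_t+2$, where the $2$ covers the case $\Phi=\Phi^\star$. From $\kappa d_\star\le1$ we get $\kappa\ell_t\le\log(8et^3/\delta)\le3\log(4t/\delta)$, and so $w_t+2\le w'_t$. Thus $w_t+g_t\le w'_t+g'_t$, and (7) and (8) follow.

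**The constant $\tau_{\rm alg}$.** In [1] it is defined by the condition $H_t<\kappa\Delta t/8$ at update times. Rounding $t$ up to an update time shows that this condition implies (10), so our constant is no larger. If $H_t\le Ct^q$ up to logarithms, with $q<1$, then $\tau_{\rm alg}\lesssim(1+C/(\kappa\Delta))^{1/(1-q)}$. The regret bounds given in [1] for LinUCB ($q=0$) and $\epsilon$-greedy ($q=2/3$) then yield the values of $\tau_{\rm alg}$ in its Table 1.

## D Auxiliary Results

**Lemma D.1 (Hoeffding's lemma [10]).** *If $X$ is centered and takes values in an interval of length $2$, then $\mathbb Ee^{sX}\le e^{s^2/2}$ for all real $s$.*

**Lemma D.2 (Confidence ellipsoid [11, Theorem 2 and Lemma 10]).** *In the setting of Section 2, fix $\phi\in\Phi^\star$. Under any rule for choosing actions, with probability at least $1-\delta/|\Phi|$, we have $\|\theta_{\phi,t}-\theta^\star_\phi\|_{V_t(\phi)}\le\beta_t(\phi)$ for all $t\ge0$.*
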